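\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\Leb}{\mathrm{Leb}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rema}{Remark}

\begin{document}

\title{Increments of heavy-tailed Ornstein-Uhlenbeck\\ type processes at all time lags}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an increasing transformation of a stationary Ornstein-Uhlenbeck process.
Borovkov and Decrouez gave sufficient conditions for its increment over a fixed time lag
to have regularly varying tails, the asymptotics being the same for all lags. We first
replace their conditions with necessary and sufficient ones. We then obtain an explicit
tail approximation that is uniform over all lags and covers every regime in which the
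tail probability vanishes, and we characterise the transformations for which it is valid.
If the tail index differs from one, the criterion reduces to a condition on the tail of
the local volatility (together with absolute continuity when the index exceeds one). An
example shows that this reduction fails for index one.
\end{abstract}

\section{Introduction}

A simple way to combine mean reversion with non-Gaussian marginals is to pass a Gaussian
process through a nonlinear function. Jensen and Pedersen~\cite{JePe} studied models of
the form $Y_t=h(X_t)$, where $h$ is increasing and $\{X_t\}$ is the stationary
Ornstein-Uhlenbeck (OU) process,
\begin{equation}\label{ou}
dX_t=-\alpha X_t\,dt+\tau\,dW_t,\qquad \alpha,\tau>0 .
\end{equation}
The present paper continues the work of Borovkov and Decrouez~\cite{BoDe}. Their
Theorem~1 gives conditions on $h$ under which the stationary law, the transition laws and
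the laws of the increments $\Delta_\delta:=Y_\delta-Y_0$ have regularly varying tails. In
particular, when the right tail of $Y_0$ dominates the left one, it states that
$\Pb(\Delta_\delta>y)\sim\Pb(Y_0>y)$ as $y\to\infty$, for each fixed $\delta>0$.

That approximation does not involve the lag. Yet both the share prices and the simulations
in~\cite{BoDe} produce log-log tail plots that are shifted relative to each other as
$\delta$ varies. The shift is attributed there to a pre-limiting factor depending on
$\delta$ and $y$, which is not computed. The necessity of the conditions is not discussed
either.

Our objective is to settle both matters. Suppose that $G(y):=\Pb(|Y_0|>y)$ is regularly
varying of index $-\beta<0$, let $Z$ be a standard normal random variable, and put
\begin{equation}\label{psi}
\psi(\kappa):=\Bigl[\E\bigl(1-e^{-2\kappa(\kappa-Z)/\beta}\bigr)_+^{\beta}\Bigr]^{1/\beta},
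\qquad \kappa\ge0 .
\end{equation}
The approximation we study is
\begin{equation}\label{U}
\Pb\bigl(\Delta_\delta>z\,\psi(\kappa)\bigr)\sim G(z)\quad\mbox{as }z\to\infty,
\qquad \kappa:=\sqrt{\beta(1-e^{-\alpha\delta})\ln z}.
\end{equation}
We find necessary and sufficient conditions on $h$ for~\eqref{U} to hold uniformly in
$\delta\in(0,\infty)$. They are met by the parametric transformations proposed
in~\cite{BoDe}. We also show that the lag-free approximation is valid exactly when
$\delta\ln y\to\infty$.

For a fixed lag, $\Delta_\delta$ is a difference of two variables with a given Gauss
copula, and much is known in that setting. The variables are asymptotically
independent~\cite{Si}, which yields first order asymptotics by a standard argument (cf.\
Lemma~2.1 in~\cite{DaRe}). Finer joint tail asymptotics were obtained in~\cite{DaFa},
second order expansions for sums under various fixed copulas in~\cite{YaZh,Liu}, and
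differences of log-normal variables were treated in~\cite{GuTa}. For independent summands,
the problem of deducing their regular variation from that of a weighted sum was studied
in~\cite{JMRS,DMRS}.

The scaling in which $\kappa$ has a finite positive limit goes back to Pickands~\cite{Pi},
Brown and Resnick~\cite{BrRe} and H\"usler and Reiss~\cite{HuRe}. Indeed,
$\psi(\kappa)^\beta$ is the mass of a half-plane under the H\"usler--Reiss exponent
measure, and we use the conditioning argument from that literature. As $\kappa\to0$,
however, this mass vanishes, and the answer depends on the fine structure of $h$. To the
best of our knowledge, the treatment of that regime, the uniformity in $\delta$ and the
converse assertions for increments are new.

The paper is organised as follows. Section~\ref{Sec2} describes the model and deals with
fixed lags. Section~\ref{Sec3} contains the main theorem. In Section~\ref{Sec4} we simplify
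its conditions and present a counterexample. All the proofs are collected in
Section~\ref{Sec5}.

\section{The model and its tails at a fixed lag}
\label{Sec2}

Throughout, $h:\R\to\R$ is continuous and strictly increasing. Rescaling the argument of
$h$, we may and will assume that $\tau^2=2\alpha$. Then $X_t\sim N(0,1)$, and the
correlation of $X_0$ and $X_\delta$ is $e^{-\alpha\delta}$. Set
\[
G_+(y):=\Pb(Y_0>y),\qquad G_-(y):=\Pb(Y_0<-y),
\]
so that $G=G_++G_-$ on $[0,\infty)$. We write $\RV_\gamma$ for the class of functions
regularly varying at infinity with index $\gamma$. The conditions introduced
in~\cite{BoDe} are:

\smallskip
{\bf [A$_\pm$]}~{\em $h(x)=\pm\exp\{b_\pm x^2+f_\pm(x)+o(1)\}$ as $x\to\pm\infty$, where
$b_\pm>0$ and $f_\pm$ is differentiable with $f'_\pm(x)=o(x)$.}
\smallskip

The law of $\Delta_\delta$ is symmetric, so we only consider its right tail.

\begin{thm}\label{T1}
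Let $\beta>0$.

{\rm (i)}~Condition {\bf [A$_+$]} with $b_+=1/(2\beta)$ is necessary and sufficient for
$G_+\in\RV_{-\beta}$. For any given $\delta>0$ and $x\in\R$, it is also necessary and
sufficient for $\Pb(Y_\delta>y\,|\,X_0=x)$ to be regularly varying of index
$-\beta/(1-e^{-2\alpha\delta})$. The same applies to {\bf [A$_-$]} and the left tails.

{\rm (ii)}~For any given $\delta>0$, the tail $\Pb(\Delta_\delta>y)$ belongs to
$\RV_{-\beta}$ if and only if $G$ does, and then $\Pb(\Delta_\delta>y)\sim G(y)$.
\end{thm}

Sufficiency in~(i) is from~\cite{BoDe}, and necessity is a simple consequence of Karamata's
theory. The direct half of~(ii) was proved in~\cite{BoDe} under {\bf [A$_+$]} and
$h(-x)=o(h(x))$, or the mirror image of these assumptions. In view of the converse half,
nothing is lost by assuming from now on that
\[
G\in\RV_{-\beta}\quad\mbox{for some }\beta>0 .
\]

\section{The uniform approximation and its range of validity}
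\label{Sec3}

The function $\psi$ is continuous and increases strictly from $\psi(0)=0$ to
$\psi(\infty)=1$, because $\kappa(\kappa-Z)$ increases in $\kappa$ wherever it is positive.
By dominated convergence,
\begin{equation}\label{psi0}
\psi(\kappa)\sim 2m\kappa/\beta\quad\mbox{as }\kappa\to0,\qquad m:=(\E Z_+^\beta)^{1/\beta}.
\end{equation}
Let $\Phi$ be the standard normal distribution function. Direct integration gives
$\psi(\kappa)=2\Phi(\kappa)-1$ for $\beta=1$, and $\psi(\kappa)^2=1-e^{-\kappa^2/2}$ for
$\beta=2$.

We will need two conditions. The first one concerns the balance of the two tails, and the
second one the difference quotients $D_\eta h(x):=(h(x+\eta)-h(x))/\eta$.

\smallskip
{\bf [B]}~{\em The function $p:=G_+/G$ satisfies $p(ty)-p(y)\to0$ as $y\to\infty$, for each
$t>0$.}

\smallskip
{\bf [D]}~{\em Whenever $z\to\infty$ and $\eta>0$ varies so that $\eta^2\ln z\to0$,}
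\[
\Pb\Bigl(D_\eta h(X_0)>z\sqrt{2\beta^{-1}\ln z}\Bigr)\sim G(z).
\]

Condition {\bf [B]} holds if both {\bf [A$_+$]} and {\bf [A$_-$]} do. It also holds under
the assumptions used for increments in~\cite{BoDe}, since then $p(y)$ tends to $1$ or
to~$0$. Condition {\bf [D]} is discussed in Section~\ref{Sec4}. Our main result is as
follows.

\begin{thm}\label{T2}
Let $G\in\RV_{-\beta}$, $\beta>0$.

{\rm (i)}~Let $y\to\infty$ and $\delta=\delta(y)>0$. Then $\Pb(\Delta_\delta>y)\sim G(y)$ if
and only if $\delta\ln y\to\infty$.

{\rm (ii)}~For any given $C_0>0$, relation~\eqref{U} holds uniformly in
$\delta\ge C_0/\ln z$ if and only if\/ {\bf [B]} is met.

{\rm (iii)}~Relation~\eqref{U} holds uniformly in $\delta\in(0,\infty)$ if and only if both
{\bf [B]} and {\bf [D]} are met.
\end{thm}

For a given $\delta$, each $y>0$ equals $z\psi(\kappa)$ for a unique $z>1$. In case~(iii),
monotonicity in $y$ shows that $\Pb(\Delta_\delta>y)\to0$ if and only if this $z$ tends to
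infinity. Thus~\eqref{U} covers the whole large deviation zone. Applying it with
$z=(1\pm\ep)z_u$, where $G(z_u)=u$, we see that the upper $u$-quantile of $\Delta_\delta$
is
\[
(1+o(1))\,z_u\,\psi\Bigl(\sqrt{(1-e^{-\alpha\delta})\ln(1/u)}\Bigr),\qquad u\to0,
\]
uniformly in $\delta>0$. This is proportional to $\sqrt\delta$ for $\delta\ll1/\ln(1/u)$ and
free of $\delta$ for $\delta\gg1/\ln(1/u)$.

The theorem also identifies the pre-limiting factor discussed in~\cite{BoDe}. If {\bf [B]}
holds and $\delta\ln y$ stays away from zero, then
\[
\Pb(\Delta_\delta>y)\sim\psi\Bigl(\sqrt{\beta(1-e^{-\alpha\delta})\ln y}\Bigr)^{\beta}G(y).
\]
The factor increases with $\delta$, varies slowly in $y$ and tends to one for fixed
$\delta$. So the log-log plots for different lags are nearly parallel and eventually merge,
as was observed in the simulations in~\cite{BoDe}.

\begin{rema}{\rm
Only the joint law of $X_0$ and $X_\delta$ enters the proofs. Hence Theorem~\ref{T2} remains
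true for any standardised stationary Gaussian driver whose correlation function $\rho$ is
continuous and satisfies $0\le\rho(\delta)<1$ for $\delta>0$. One replaces
$e^{-\alpha\delta}$ with $\rho(\delta)$ in~\eqref{U}, and $\delta$ with $1-\rho(\delta)$ in
the description of the zones in (i) and~(ii).}
\end{rema}

\section{Further comments on the conditions}
\label{Sec4}

\subsection{A criterion based on the local volatility}

Being monotone, $h$ has a derivative $h'$ almost everywhere. For smooth $h$, the variable
$\tau h'(X_t)$ is the local volatility of $Y_t$. The formal case $\eta=0$ of {\bf [D]} is

\smallskip
{\bf [D$_0$]}~{\em $\Pb\bigl(h'(X_0)>z\sqrt{2\beta^{-1}\ln z}\,\bigr)\sim G(z)$ as
$z\to\infty$.}
\smallskip

For $\beta\ne1$, this one relation controls the difference quotients at all scales, and the
balance of the tails as well.

\begin{thm}\label{T3}
{\rm (i)}~Let $G\in\RV_{-\beta}$. Condition {\bf [D$_0$]} is necessary for~\eqref{U} to hold
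uniformly in $\delta>0$. If $\beta<1$, it is also sufficient. If $\beta>1$, then~\eqref{U}
holds uniformly in $\delta>0$ if and only if\/ {\bf [D$_0$]} is met and $h$ is locally
absolutely continuous.

{\rm (ii)}~Let $h$ be locally Lipschitz and differentiable for large $|x|$, with
$h(\pm\infty)=\pm\infty$ and $h'(x)\sim2b_\pm|xh(x)|$ as $x\to\pm\infty$, $b_\pm>0$.
Then~\eqref{U} holds uniformly in $\delta>0$ with $\beta=1/(2\max\{b_+,b_-\})$, the value
$\beta=1$ included.
\end{thm}

The assumption on $h'$ in~(ii) amounts to {\bf [A$_\pm$]} without the $o(1)$ terms. In
particular, (ii) applies to the spline family suggested for model fitting in~\cite{BoDe}.

\subsection{A counterexample}

The next result shows that the zone in Theorem~\ref{T2}(ii) cannot be enlarged under the
assumptions of~\cite{BoDe}. It also shows that $\beta=1$ is a true exception in
Theorem~\ref{T3}(i).

\begin{thm}\label{T4}
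Let $\beta>0$ and $0<\ep(z)\to0$ as $z\to\infty$. There exists a positive locally Lipschitz
$h$ satisfying {\bf [A$_+$]} with $b_+=1/(2\beta)$, for which~\eqref{U} does not hold
uniformly in $\delta\ge\ep(z)/\ln z$. If $\beta=1$, this $h$ satisfies {\bf [D$_0$]}.
\end{thm}

\section{Proofs}
\label{Sec5}

Write $X:=X_0$, $\varphi:=\Phi'$, $\overline\Phi:=1-\Phi$, and
\[
s:=\sqrt{(1-e^{-\alpha\delta})/2},\qquad c:=\sqrt{1-s^2},\qquad \ell(z):=\sqrt{2\beta\ln z},
\]
so that $\kappa=s\ell(z)$. The pair $(X,X_\delta)$ is exchangeable, and
\begin{equation}\label{reg}
X_\delta=X+2s(cZ-sX)
\end{equation}
with $Z\sim N(0,1)$ independent of $X$. Uniformity is checked along arbitrary sequences of
the parameters. We suppress the index and pass to subsequences when convenient. The letter
$C$ stands for various constants.

We use the basic properties of regular variation from Chapter~1 of~\cite{BGT}. These include
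Karamata's theorem: for a locally bounded $U\in\RV_{-\beta}$, one has
$\int_w^\infty U\sim wU(w)/(\beta-1)$ if $\beta>1$, and $\int_0^wU\sim wU(w)/(1-\beta)$ if
$\beta<1$. We also use Nelson's hypercontractivity theorem~\cite{Ne} in the following form.
If $X,X'$ are jointly normal, standard and have correlation $\rho\ge0$, then
$\Pb(X\in A,X'\in A)\le\Pb(X\in A)^{2/(1+\rho)}$ for every Borel set $A$.

\begin{proof}[Proof of Theorem~\ref{T1}]
(i)~Each of the properties in question implies $h(\infty)=\infty$. Put
$k(r):=h(\sqrt{2\ln r})$. Then $G_+(k(r))=\overline\Phi(\sqrt{2\ln r})\in\RV_{-1}$. By the
rules for inverses and compositions, $G_+\in\RV_{-\beta}$ if and only if
$k\in\RV_{1/\beta}$.

Condition {\bf [A$_+$]} with $b_+=1/(2\beta)$ implies $k\in\RV_{1/\beta}$ by the mean value
theorem, since multiplying $r$ by a constant changes $x=\sqrt{2\ln r}$ by $O(1/x)$.
Conversely, if $k\in\RV_{1/\beta}$, the representation theorem gives
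\[
\ln k(r)=\beta^{-1}\ln r+C+\int_1^r\epsilon(t)\,\frac{dt}t+o(1)
\]
with a continuous $\epsilon(t)\to0$. Putting $r=e^{x^2/2}$, we get {\bf [A$_+$]} with
$f_+'(x)=x\epsilon(e^{x^2/2})$.

The transition law is that of $h(xe^{-\alpha\delta}+vZ)$, where $v^2=1-e^{-2\alpha\delta}$.
The function $u\mapsto h(xe^{-\alpha\delta}+vu)$ satisfies {\bf [A$_+$]} with the constant
$b_+v^2$ if and only if $h$ does so with $b_+$. So the second assertion follows from the
first. For the left tails, consider $-h(-x)$.

(ii)~Put $Q(y):=\Pb(\Delta_\delta>y)=\frac12\Pb(|\Delta_\delta|>y)$ and let $0<\ep\le1$. The
event $\{|\Delta_\delta|>y\}$ occurs if one of $|Y_0|,|Y_\delta|$ exceeds $(1+\ep)y$ and the
other is at most $\ep y$. It implies that either one of them exceeds $(1-\ep)y$ or both
exceed $\ep y$. Since $2/(1+e^{-\alpha\delta})=1/c^2\ge1+s^2$, Nelson's inequality yields
\begin{equation}\label{two}
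G((1+\ep)y)-G(\ep y)^{1+s^2}\le Q(y)\le G((1-\ep)y)+G(\ep y)^{1+s^2}.
\end{equation}
If $G\in\RV_{-\beta}$, this gives $Q\sim G$.

Now let $Q\in\RV_{-\beta}$ and $U:=G/Q$. The first inequality in~\eqref{two} with $\ep=1$
shows that, for $y\ge y_0$,
\[
U(2y)\le\frac{Q(y)}{Q(2y)}\bigl(1+G(y)^{s^2}U(y)\bigr)\le C+\frac12U(y).
\]
As $U$ is bounded on $[y_0,2y_0]$, it is bounded on $[y_0,\infty)$. Hence
$G(\ep y)^{1+s^2}=o(Q(y))$ for each $\ep$, and~\eqref{two} implies $G\sim Q$.
\end{proof}

The proof of Theorem~\ref{T2} needs two lemmas on scaling limits of $h$. By Helly's theorem,
any sequence $z\to\infty$ has a subsequence along which
\begin{equation}\label{prof}
G_\pm(tz)/G(z)\to P_\pm(t),\qquad t>0 .
\end{equation}
The functions $P_\pm$ are non-increasing and add up to $t^{-\beta}$, so they are continuous.
Put $p_\pm(t):=t^\beta P_\pm(t)$, so that $p_++p_-=1$ and $p_+(t)=\lim p(tz)$. Thus
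{\bf [B]} holds if and only if the $p_\pm$ are constant for every such limit.

For $r>0$, let $H_\pm(r):=\sup\{t>0:P_\pm(t)>r\}$, with $\sup\emptyset:=0$. Then
$H_\pm(r)>t$ if and only if $r<P_\pm(t)$. It follows that $H_\pm(r)\le r^{-1/\beta}$, and
that $H_\pm$ takes each positive value at most once. Set
\[
\Lambda(n,t):=\sum_\pm\Leb\{r>0:H_\pm(r)-H_\pm(re^n)>t\},\qquad
\Lambda_0(n,t):=(1-e^{-n/\beta})_+^\beta\,t^{-\beta}.
\]
The function $\Lambda$ is non-decreasing in $n$, vanishes for $n\le0$ and is at most
$t^{-\beta}$.

\begin{lem}\label{L1}
Suppose that~\eqref{prof} holds, $s\ell(z)\to\kappa_0\in[0,\infty)$ and $y/z\to t>0$. Then
\[
\Pb(\Delta_\delta>y)/G(z)\to\E\,\Lambda(N,t),\qquad N:=2\kappa_0(\kappa_0-Z).
\]
\end{lem}

\begin{proof}
By exchangeability,
\[
\Pb(\Delta_\delta>y)=\Pb(Y_0-Y_\delta>y,\,Y_0+Y_\delta>0)+\Pb(Y_\delta-Y_0>y,\,Y_0+Y_\delta<0).
\]
The second term is the first one for the function $-h(-x)$, so we only treat the first.
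Define $x_r$ by $\overline\Phi(x_r)=rG(z)$ and put $x_r':=x_r+2s(cZ-sx_r)$. On the event in
question $Y_0>y/2$, so that $\overline\Phi(X)\le G(y/2)\le CG(z)$. Hence, for any large
enough constant $C$, the first term divided by $G(z)$ equals
\begin{equation}\label{int}
\int_0^C\Pb\bigl(h(x_r)-h(x_r')>y,\ h(x_r)+h(x_r')>0\bigr)\,dr .
\end{equation}
For $u>0$, one has $h(x_r)>uz$ if and only if $r<G_+(uz)/G(z)$. Also $h(x_r)\ge h(0)$
eventually. Therefore $h(x_r)/z\to H_+(r)$ at the continuity points of $H_+$.

Next, $x_r\sim\ell(z)$, so that $x_r'-x_r\to0$ and $x_r(x_r'-x_r)\to-N$. By Mills' ratio,
$\overline\Phi(x_r')/G(z)\to re^N$. By monotonicity, $h(x'_r)/z\to H_+(re^N)$ for almost all
$(r,Z)$.

Finally, $H_+(r)-H_+(re^N)\ne t$ for almost all $(r,Z)$. This is trivial for $\kappa_0=0$.
For $\kappa_0>0$ it holds because $N$ has a density and $H_+$ takes each positive value at
most once. If that difference exceeds $t$, the corresponding sum is positive. It remains to
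apply bounded convergence to~\eqref{int}.
\end{proof}

\begin{lem}\label{L2}
One has $\Lambda\equiv\Lambda_0$ if and only if the functions $p_\pm$ are constant.
\end{lem}

\begin{proof}
If the $p_\pm$ are constant, then $H_\pm(r)=(p_\pm/r)^{1/\beta}$, whence
$\Lambda\equiv\Lambda_0$.

For the converse, put $q_\pm(r):=r^{1/\beta}H_\pm(r)\in[0,1]$ and introduce the averages
$\langle q\rangle_L:=(\ln L)^{-1}\int_1^Lq(\lambda)\,d\lambda/\lambda$. Let $L\to\infty$ along
a sequence for which $\langle q_\pm\rangle_L\to d_\pm$.

Since $\sum_\pm\Leb\{H_\pm^\beta>u\}=1/u$, the integrals of $H_\pm^\beta$ over the sets
$\{1/L<H_\pm^\beta\le1\}\subset(0,L)$ add up to $\ln L$. This differs from
$\int_1^L(H_+^\beta+H_-^\beta)\,dr$ by at most~$2$, so
$\langle q_+^\beta+q_-^\beta\rangle_L\to1$. Consequently $d_++d_->0$. Moreover,
$d_++d_-=1$ if $\beta=1$, and $d_+^\beta+d_-^\beta\ge1$ if $\beta<1$, by Jensen's inequality.

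The assumption $\Lambda\equiv\Lambda_0$ means that, for $\lambda>1$ and $t>0$,
\[
\sum_\pm\Leb\{r:H_\pm(r)-H_\pm(\lambda r)\le t<H_\pm(r)\}
=\bigl[1-(1-\lambda^{-1/\beta})^\beta\bigr]t^{-\beta}.
\]
Let $\chi\ge0$ be continuous with compact support in $(0,b]$. Multiply the last identity by
$\lambda^{1/\beta}\chi(t)$ and integrate in $t$. As $\lambda\to\infty$, we get
\[
\sum_\pm\int_0^\infty K_\pm(\lambda,r)\,dr\to\beta\int\chi(t)t^{-\beta}dt,\qquad
K_\pm(\lambda,r):=\lambda^{1/\beta}\int_{H_\pm(r)-H_\pm(\lambda r)}^{H_\pm(r)}\chi(t)\,dt .
\]
Here $K_\pm\ge0$ vanishes for $r$ beyond a bound independent of $\lambda$. Uniformly in
$r\ge\ep>0$,
\[
K_\pm(\lambda,r)=q_\pm(\lambda r)\,r^{-1/\beta}\chi(H_\pm(r))+o(1).
\]
For a fixed $r$, the averages of $\lambda\mapsto q_\pm(\lambda r)$ also tend to $d_\pm$. We
average in $\lambda$, discard the integrals over $(0,\ep)$ and let $\ep\to0$. As $\chi$ is
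arbitrary, the result is an inequality between measures. On an interval $(t_1,t_2]$ it reads
\begin{equation}\label{ineq}
\sum_{\pm:\,d_\pm>0}d_\pm\int_{P_\pm(t_2)}^{P_\pm(t_1)}r^{-1/\beta}dr
\le\beta\int_{t_1}^{t_2}t^{-\beta}dt .
\end{equation}
Equality holds here provided that, for both signs and every $\chi$,
\begin{equation}\label{neg}
\lim_{\ep\to0}\ \sup_{\lambda>1}\int_0^\ep K_\pm(\lambda,r)\,dr=0 .
\end{equation}

If $\beta>1$, then~\eqref{neg} follows from $K_\pm\le r^{-1/\beta}\max\chi$. Letting
$t_2\to\infty$ in the equality, we get $d_+p_+^{1-1/\beta}+d_-(1-p_+)^{1-1/\beta}\equiv1$.
The left-hand side is strictly concave in $p_+$. So the continuous function $p_+$ takes at
most two values, and is therefore constant.

Now let $\beta\le1$ and consider a sign with $d_\pm>0$. Then $H_\pm>0$ everywhere, that is,
$P_\pm(0+)=\infty$. Also $P_\pm>0$ everywhere, since otherwise the left-hand side
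of~\eqref{ineq} could be made infinite.

If $\beta<1$, letting $t_1\to0$ gives $\sum d_\pm p_\pm^{1-1/\beta}\le1$, the sum being over
the signs with $d_\pm>0$. By the weighted arithmetic-geometric mean inequality,
\[
1\le\sum d_\pm^\beta\le\sum\bigl(\beta d_\pm p_\pm^{1-1/\beta}+(1-\beta)p_\pm\bigr)\le1 .
\]
Equality forces $p_\pm\equiv d_\pm^\beta$ for these signs, so both $p_\pm$ are constant.

If $\beta=1$ and both $d_\pm>0$, then $H_\pm(0+)=\infty$. For $r<\ep$, one can have
$K_\pm(\lambda,r)\neq0$ only if $1/(\lambda r)\ge H_\pm(\lambda r)\ge H_\pm(\ep)-b$. For
small $\ep$, the integral in~\eqref{neg} is thus at most $(H_\pm(\ep)-b)^{-1}\int\chi$,
and~\eqref{neg} holds. Equality in~\eqref{ineq} says that $d_+\ln p_++d_-\ln(1-p_+)$ is
constant, and strict concavity applies again.

Finally, let $\beta=1$ and, say, $d_+=0$, $d_-=1$. Then~\eqref{ineq} says that $p_-$ is
non-decreasing, so $p_+$ is non-increasing. If $p_+(t_0)>0$, then $P_+(t)\ge p_+(t_0)/t$ for
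$t\le t_0$. This gives $q_+(r)\ge p_+(t_0)$ for large $r$, contradicting $d_+=0$. Hence
$p_+\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
(i)~The condition $\delta\ln y\to\infty$ is equivalent to $s^2\ln y\to\infty$. It implies
$G(\ep y)^{s^2}\to0$ for each $\ep$, and then~\eqref{two} gives
$\Pb(\Delta_\delta>y)\sim G(y)$. If the condition fails, Lemma~\ref{L1} applies with $z=y$
along a subsequence. The limit there is $\E\Lambda(N,1)\le\Pb(N>0)<1$.

\smallskip
(ii)~Assume {\bf [B]}. In the zone under consideration, we may suppose that
$\kappa\to\kappa_0\in(0,\infty]$ and that~\eqref{prof} holds. If $\kappa_0=\infty$,
then~\eqref{U} follows from~(i). Otherwise, by Lemmas~\ref{L1} and~\ref{L2}, the ratio of the
two sides of~\eqref{U} tends to $\E\Lambda_0(N,\psi(\kappa_0))$, which equals $1$
by~\eqref{psi}.

Conversely, assume uniformity and take any limit~\eqref{prof}. Fix $t>0$ and
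$\kappa_0>\sqrt{\alpha\beta C_0}$. Choose $\delta$ so that $s\ell(z)=\kappa_0$, and put
$z':=tz/\psi(\kappa_0)$. Then $\delta\ln z'\to\kappa_0^2/(\alpha\beta)>C_0$ and
$z'\psi(s\ell(z'))\sim tz$. Comparing~\eqref{U} at $z'$ with Lemma~\ref{L1}, we get
\[
\E\Lambda(N,t)=\psi(\kappa_0)^\beta t^{-\beta}=\E\Lambda_0(N,t).
\]
In terms of the density of $N$, this says that
\[
\int_0^\infty e^{-n^2/(8\kappa_0^2)}\,e^{n/2}\bigl(\Lambda(n,t)-\Lambda_0(n,t)\bigr)\,dn=0
\]
for all large $\kappa_0$. The integral is a Laplace transform in the variable $n^2$, and it
vanishes on an interval. Hence $\Lambda(n,t)=\Lambda_0(n,t)$ for almost all $n$, and then for
all $n$ by monotonicity. By Lemma~\ref{L2} the $p_\pm$ are constant, so {\bf [B]} holds.

\smallskip
(iii)~In view of~(ii), it suffices to show that {\bf [D]} is equivalent to the validity
of~\eqref{U} along all sequences with $\kappa\to0$. Put $a(z):=z\ell(z)/\beta$ for $z\ge1$
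and $a(z):=0$ for $z<1$, and let
\[
g(x):=a(|h(x)|),\qquad R(w):=\Pb(g(X)>w).
\]
Then $R(a(z))=G(z)$ for $z\ge1$, and $R\in\RV_{-\beta}$. Condition {\bf [D]} states that
$\Pb(D_\eta h(X)>w)\sim R(w)$ whenever
\begin{equation}\label{small}
w\to\infty,\qquad \eta>0,\qquad \eta\,\ell(w)\to0 .
\end{equation}

For a fixed $s$, the map $z\mapsto w:=z\psi(\kappa)/(2s)=a(z)\beta\psi(\kappa)/(2\kappa)$ is an
increasing bijection of $(1,\infty)$ onto $(0,\infty)$. Since
$\psi(\kappa)\asymp\kappa/(1+\kappa)$ and $\kappa\le\ell(z)$, we have
$z/C\le w\le Ca(z)$ for $z\ge2$, uniformly in $s$. So $w\to\infty$ if and only if
$z\to\infty$, and then $\ln w\sim\ln z$. If $\kappa\to0$, then $w\sim ma(z)$
by~\eqref{psi0}. Thus~\eqref{U} for $\kappa\to0$ is equivalent to
\begin{equation}\label{star}
\Pb(\Delta_\delta>2sw)\sim m^\beta R(w)\quad\mbox{whenever}\quad w\to\infty,\ \ s\ell(w)\to0 .
\end{equation}

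Take a sequence satisfying~\eqref{small} and put
\[
T(v):=\Pb\bigl(h(X+v\eta)-h(X)>\eta w\bigr)/R(w).
\]
This function is non-decreasing and vanishes for $v\le0$. The event
$\Omega:=\{|X|\le2\ell(w)\}$ satisfies $\Pb(\Omega^c)\le w^{-4\beta}=o(R(w))$. Fix $\lambda>0$
and choose the lag so that $2s=\lambda\eta$. Then $c\to1$, and on $\Omega$ one has
$|sX|\le\theta:=\lambda\eta\ell(w)\to0$. By~\eqref{reg},
\begin{equation}\label{sand}
\E\,T(\lambda(cZ-\theta))-o(1)\le\frac{\Pb(\Delta_\delta>\eta w)}{R(w)}
\le\E\,T(\lambda(cZ+\theta))+o(1).
\end{equation}

{\em Necessity of\/} {\bf [D]}. Under~\eqref{star}, the middle term in~\eqref{sand} tends to
$(\lambda m)^\beta$. The first inequality shows that, eventually,
$T(v)\,\Pb(\lambda(cZ-\theta)\ge v)\le C$ for all $v\ge0$. Hence
$T(v)\le C_\lambda e^{v^2/\lambda^2}$. This holds for every $\lambda$. Used with $4\lambda$,
it bounds both integrands in~\eqref{sand} by the integrable variable
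$C\exp\{(|Z|+1)^2/16\}$. So any Helly limit $T_\infty$ of $T$ satisfies
\[
\E\,T_\infty(\lambda Z)=(\lambda m)^\beta=\E(\lambda Z_+)^\beta,\qquad\lambda>0 .
\]
By uniqueness for Laplace transforms and monotonicity, $T_\infty(v)=v^\beta$ for all $v>0$.
Therefore $T(1)\to1$, which is {\bf [D]}.

{\em Sufficiency of\/} {\bf [D]}. Applying {\bf [D]} to $(v\eta,w/v)$, we see that
$T(v)\to v^\beta$ for each $v>0$. To pass to the limit in~\eqref{sand}, we need a dominating
function. By~\eqref{small}, eventually
\begin{equation}\label{shift}
\varphi(x)\le2^{u/\eta}\varphi(x+u)\qquad\mbox{for }|x|\le2\ell(w),\ \ 0\le u\le1 .
\end{equation}
Let $k\le2\ell(w)+2$ be a positive integer, so that $k\eta\le1$ eventually. If
$h(X+k\eta)-h(X)>\eta w$, then $D_\eta h(X+j\eta)>w/k$ for some $0\le j<k$. So,
by~\eqref{shift},
\[
T(k)R(w)\le\Pb(\Omega^c)+2^k\,\Pb(D_\eta h(X)>w/k).
\]
The pair $(\eta,w/k)$ satisfies~\eqref{small} for any choice of such $k$. By {\bf [D]} and
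Potter's bounds, the last probability is eventually at most
$2R(w/k)\le4k^{\beta+1}R(w)$ for all these $k$. Hence $T(k)\le C3^k$.

The event $\{Z>2\ell(w)\}$ contributes at most $w^{-4\beta}/R(w)\to0$ to the expectations
in~\eqref{sand}. By dominated convergence, for $\lambda=1$ both expectations tend to
$\E Z_+^\beta=m^\beta$. This proves~\eqref{star}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
We keep the notation $a$, $g$, $R$, $\Omega$. Inside probabilities and expectations, $h'$
and $g$ stand for $h'(X)$ and $g(X)$. Condition {\bf [D$_0$]} then reads
$\Pb(h'>w)\sim R(w)$.

\smallskip
(i)~{\em Necessity.} By Theorem~\ref{T2}, uniformity implies {\bf [D]}. Since
$D_\eta h\to h'$ a.e.\ as $\eta\to0$, we can choose $\eta=\eta(w)\le1/w$ so that
$\Pb(|D_\eta h(X)-h'|>1)\le R(w)/w$. Applying {\bf [D]} at the levels $w\pm1$, we obtain
{\bf [D$_0$]}.

By {\bf [D]}, there are $w_0,\ep_0>0$ such that $\Pb(D_\eta h(X)>w)\le2R(w)$ whenever
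$w\ge w_0$ and $\eta^2\ln w\le\ep_0$. On $[-K,K]$ one has $D_\eta h\le C_K/\eta$ for
$\eta\le1$, and $\eta^2\ln(C_K/\eta)\to0$. So, for all small $\eta$ and all $w\ge w_0$,
\[
\Leb\{x\in[-K,K]:D_\eta h(x)>w\}\le2R(w)/\varphi(K).
\]
If $\beta>1$, the functions $D_\eta h$ are therefore uniformly integrable on $[-K,K]$.
Letting $\eta\to0$ gives $\int_{-K}^Kh'\,dx=h(K)-h(-K)$, so $h$ is locally absolutely
continuous.

\smallskip
{\em Sufficiency.} We verify {\bf [B]} and {\bf [D]} in four steps.

{\em Step 1: integrals with respect to $dh$.} Let $J_\pm(t):=\varphi(h^{-1}(\pm t))$ if
$\pm t$ is in the range of $h$, and $J_\pm(t):=0$ otherwise. Then $J_\pm=I(G_\pm)$, where
$I(u):=\varphi(\Phi^{-1}(u))$ and $I(0)=I(1):=0$. The function $I$ increases on $[0,1/2]$,
and $I(u)\sim u\sqrt{2\ln(1/u)}$ as $u\to0$. So $I(vu)/I(u)\to v$ uniformly in $v\in[0,1]$.
This and a change of variables give
\begin{equation}\label{J}
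J_\pm(t)=\ell(t)\bigl(G_\pm(t)+o(G(t))\bigr),\qquad
\int_{\{t_1<\pm h\le t_2\}}\varphi\,dh=\int_{t_1}^{t_2}J_\pm(t)\,dt .
\end{equation}
For $w=a(z)$ one has $z\ell(z)G(z)=\beta wR(w)$. Hence, by Karamata's theorem,
\begin{align}
\int_{\{g>w\}}\varphi\,dh&\sim\frac{\beta}{\beta-1}\,wR(w) &&\mbox{if }\beta>1,\label{K1}\\
\int_{\{g\le w\}}\varphi\,dh&\sim\frac{\beta}{1-\beta}\,wR(w)\sim\E[g;\,g\le w]
&&\mbox{if }\beta<1.\label{K2}
\end{align}

{\em Step 2: $h'$ is close to $g$.} We claim that
\begin{equation}\label{C}
\Pb(|h'-g|>w)=o(R(w)).
\end{equation}
Let $\Gamma(w)$ be the expectation of $|h'-w|$ over the event that exactly one of $h'$ and
$g$ exceeds $w$. If $\beta>1$, then $dh=h'dx$, and {\bf [D$_0$]} and~\eqref{K1} give
\[
\Gamma(w)=\E(h'-w)_+-\E[h'-w;\,g>w]
=wR(w)\Bigl(\frac1{\beta-1}-\frac\beta{\beta-1}+1+o(1)\Bigr).
\]
If $\beta<1$, then $h'dx\le dh$, and {\bf [D$_0$]} and~\eqref{K2} give
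\begin{align*}
\Gamma(w)&=\E[h';\,g\le w]+wR(w)-\E\min\{h',w\}\\
&\le wR(w)\Bigl(\frac\beta{1-\beta}+1-\frac1{1-\beta}+o(1)\Bigr).
\end{align*}
In both cases $\Gamma(w)=o(wR(w))$.

Fix an integer $M\ge1$. Suppose that $|h'-g|>w$ and $\max\{h',g\}\le Mw$. Then one of the
levels $jw/2$, $1\le j\le2M$, lies strictly between $h'$ and $g$ at a distance of more than
$w/2$ from $h'$. Therefore
\[
\Pb(|h'-g|>w)\le\frac2w\sum_{j=1}^{2M}\Gamma(jw/2)+(2+o(1))R(Mw),
\]
and~\eqref{C} follows since $M$ is arbitrary.

{\em Step 3: for any $\beta$, \eqref{C} implies\/} {\bf [B]}. Take a limit~\eqref{prof}, and
put $w:=a(z)$ and $S_\pm:=\{t_1z<\pm Y_0\le t_2z\}$, where $0<t_1<t_2$. On $S_\pm$ one has
$g\le Cw$, so~\eqref{C} implies $\E[(g-h')_+;S_\pm]=o(wR(w))$. Thus, by~\eqref{J},
\[
\E[g;S_\pm]\le\int_{t_1z}^{t_2z}J_\pm(t)\,dt+o(wR(w)).
\]
Divide by $wR(w)$ and note that $a(tz)/w\to t$ locally uniformly. In the limit,
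\[
-\int_{t_1}^{t_2}t\,dP_\pm(t)\le\beta\int_{t_1}^{t_2}P_\pm(t)\,dt .
\]
So both functions $p_\pm(t)=t^\beta P_\pm(t)$ are non-decreasing. Their sum is $1$, so they
are constant.

{\em Step 4: verification of\/} {\bf [D]}. Assume~\eqref{small}. By~\eqref{shift} and
Fubini's theorem, for any locally finite measure $\mu$ on $\R$,
\begin{equation}\label{mu}
\E\bigl[\mu([X,X+\eta]);\,\Omega\bigr]\le2\eta\int\varphi\,d\mu .
\end{equation}
Fix an integer $M>3$. First let $\mu$ be the counting measure of the points at which $g$
takes one of the values $jw/M$, $1\le j\le M^2$. By~\eqref{J}, the right-hand side
of~\eqref{mu} is then $O(\eta\ell(w)R(w))=o(R(w))$. So, outside an event of probability at
most $R(Mw)+o(R(w))$, the event $\Omega$ occurs, $g(X)\le Mw$, and $[X,X+\eta]$ contains no
such point. In that case the continuous function $g$ stays below $Mw$ on $[X,X+\eta]$ and
oscillates there by at most $w/M$. Consequently
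\[
|D_\eta h(X)-g(X)|\le\frac{2w}M+\frac{\nu([X,X+\eta])}\eta,
\]
where
\[
d\nu:=\mathbf 1(g\le Mw)\bigl((|h'-g|-w/M)_+\,dx+dh_{\rm s}\bigr)
\]
and $dh_{\rm s}$ is the singular part of $dh$. We claim that
\begin{equation}\label{nu}
\int\varphi\,d\nu=o(wR(w)).
\end{equation}
For $\beta>1$ there is no singular part, and the integral is at most
$\int_{w/M}^\infty\Pb(|h'-g|>t)\,dt$. This is $o(wR(w))$ by~\eqref{C}. For $\beta<1$ we write
$|h'-g|=h'-g+2(g-h')_+$ and bound the integral by
\[
\int_{\{g\le Mw\}}\varphi\,dh-\E[g;\,g\le Mw]+2\int_0^{Mw}\Pb(|h'-g|>t)\,dt .
\]
This is $o(wR(w))$ by~\eqref{K2} and~\eqref{C}, since $wR(w)\to\infty$.

Now~\eqref{mu}, \eqref{nu} and Markov's inequality give
\[
\Pb\bigl(|D_\eta h(X)-g|>3w/M\bigr)\le(M^{-\beta}+o(1))R(w).
\]
As $M$ is arbitrary and $R\in\RV_{-\beta}$, condition {\bf [D]} follows. By
Theorem~\ref{T2}(iii), this completes the proof of~(i).

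\smallskip
(ii)~Here $(\ln|h|)'\sim2b_\pm x$ as $x\to\pm\infty$. So {\bf [A$_\pm$]} hold and
$G\in\RV_{-\beta}$. Moreover, $h'(x)/g(x)\to\sqrt{2\beta b_\pm}$, so that
$|h'-g|\le C(1+g)$ a.e. On a side where $b_\pm=1/(2\beta)$ the limit equals~$1$. On a side
with a smaller $b_\pm$ one has $G_\pm=o(G)$. This proves~\eqref{C}. Relation~\eqref{nu} holds
as well, because
\[
\int\varphi\,d\nu\le C(1+Mw)\,\Pb(|h'-g|>w/M).
\]
Apart from the verification of~\eqref{nu}, Steps~3 and~4 did not use the assumption
$\beta\neq1$. So they again yield {\bf [B]} and {\bf [D]}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
Let $h_0:=\overline\Phi^{\,-1/\beta}$. The function
$(\ln h_0')'=(1+1/\beta)\varphi/\overline\Phi-x$ is positive, and is equivalent to $x/\beta$
as $x\to\infty$. So the sets $E_k:=\{x:4^k\le h_0'(x)<4^{k+1}\}$, $k\ge2$, are consecutive
intervals, located at $x\asymp\sqrt k$ and of length $\asymp1/\sqrt k$ as $k\to\infty$.

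Choose $0<\gamma_k\to0$ so that $\gamma_k^2/\sup_{z\ge2^k}\ep(z)\to\infty$. For even $k$, put
$n_k:=\lceil\gamma_k^{-1/2}\rceil$ and $n_{k+1}:=\lceil\gamma_k^{-2}\rceil$. Split each $E_k$
into $2n_k$ cells of equal length. Let $V(x)$ take the values $1/2$ and $3/2$ on alternate
cells, with $V:=1$ to the left of $E_2$, and define
\[
h(x):=1+\int_{-\infty}^xV(u)h_0'(u)\,du .
\]

On two adjacent cells in $E_k$, each of $h_0$, $h_0'$ and $\varphi$ varies by a factor of
$1+O(1/n_k)$. Hence $h\sim h_0$ at infinity. So {\bf [A$_+$]} holds with $b_+=1/(2\beta)$,
$g\sim h_0'$, and $\Pb(h_0'(X)>w)\sim R(w)$. For the same reason, given
$t_1w<h_0'(X)\le t_2w$ with fixed $0<t_1<t_2$, each of the two values of $V(X)$ has
probability tending to $1/2$. Therefore
\[
\Pb(h'(X)>w)\sim\tfrac12\bigl(R(2w)+R(2w/3)\bigr),
\]
which is {\bf [D$_0$]} when $\beta=1$.

Now let $k\to\infty$ through even values, and put $w:=5\cdot4^k$ and
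$\eta:=\gamma_k/\sqrt k$. Then~\eqref{small} holds. Since $1/2\le V\le3/2$, eventually
$D_\eta h<w$ to the left of $E_k$ and $D_\eta h>w$ to the right of $E_{k+1}$. The cells are
much longer than $\eta$ in $E_k$, and much shorter than $\eta$ in $E_{k+1}$. So, uniformly
outside subsets of relative length $o(1)$, we have $D_\eta h\sim Vh_0'$ on $E_k$ and
$D_\eta h\sim h_0'$ on $E_{k+1}$. It follows that
\[
\Pb(D_\eta h(X)>w)=R(w)+\tfrac12\bigl(R(2w/3)-R(4w/5)\bigr)+o(R(w)).
\]
In the notation of the proof of Theorem~\ref{T2}(iii), this means that
\[
T(1)\to1+\tfrac12\bigl((3/2)^\beta-(5/4)^\beta\bigr)>1 .
\]

On the other hand, the proof of the necessity of {\bf [D]} derived $T(1)\to1$ using~\eqref{U}
only at the lags with $2s=\lambda\eta$, for fixed $\lambda>0$, and at the level
$z\psi(\kappa)=\eta w$. For these, $\ln z\sim k\ln4$ and $\delta\ln z\asymp\gamma_k^2$, so
eventually $\delta\ge\ep(z)/\ln z$. Hence~\eqref{U} cannot hold uniformly in that zone.
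\end{proof}

\begin{thebibliography}{99}

\bibitem{BGT} Bingham, N.\,H., Goldie, C.\,M.\ and Teugels, J.\,L. (1987).
{\em Regular Variation.} Cambridge University Press.

\bibitem{BoDe} Borovkov, K.\ and Decrouez, G. (2013). Ornstein-Uhlenbeck type processes with
heavy distribution tails. {\em Theory Probab.\ Appl.} {\bf 57}, 396--418. arXiv:1102.5606.

\bibitem{BrRe} Brown, B.\,M.\ and Resnick, S.\,I. (1977). Extreme values of independent
stochastic processes. {\em J.\ Appl.\ Probab.} {\bf 14}, 732--739.

\bibitem{DMRS} Damek, E., Mikosch, T., Rosi\'nski, J.\ and Samorodnitsky, G. (2014). General
inverse problems for regular variation. arXiv:1401.5777.

\bibitem{DaFa} Das, B.\ and Fasen-Hartmann, V. (2023). On heavy-tailed risks under Gaussian
copula: the effects of marginal transformation. arXiv:2304.05004.

\bibitem{DaRe} Davis, R.\,A.\ and Resnick, S.\,I. (1996). Limit theory for bilinear processes
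with heavy-tailed noise. {\em Ann.\ Appl.\ Probab.} {\bf 6}, 1191--1210.

\bibitem{GuTa} Gulisashvili, A.\ and Tankov, P. (2013). Tail behavior of sums and differences
of log-normal random variables. arXiv:1309.3057.

\bibitem{HuRe} H\"usler, J.\ and Reiss, R.-D. (1989). Maxima of normal random vectors: between
independence and complete dependence. {\em Statist.\ Probab.\ Lett.} {\bf 7}, 283--286.

\bibitem{JMRS} Jacobsen, M., Mikosch, T., Rosi\'nski, J.\ and Samorodnitsky, G. (2009). Inverse
problems for regular variation of linear filters, a cancellation property for $\sigma$-finite
measures and identification of stable laws. {\em Ann.\ Appl.\ Probab.} {\bf 19}, 210--242.

\bibitem{JePe} Jensen, J.\,L.\ and Pedersen, J. (1999). Ornstein-Uhlenbeck type processes with
non-normal distribution. {\em J.\ Appl.\ Probab.} {\bf 36}, 389--402.

\bibitem{Liu} Liu, T. (2026). Copula geometry and second-order calibration of heavily right
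aggregation. arXiv:2609.29658.

\bibitem{Ne} Nelson, E. (1973). The free Markoff field. {\em J.\ Funct.\ Anal.} {\bf 12},
211--227.

\bibitem{Pi} Pickands, J., III (1969). Upcrossing probabilities for stationary Gaussian
processes. {\em Trans.\ Amer.\ Math.\ Soc.} {\bf 145}, 51--73.

\bibitem{Si} Sibuya, M. (1960). Bivariate extreme statistics, I. {\em Ann.\ Inst.\ Statist.\
Math.} {\bf 11}, 195--210.

\bibitem{YaZh} Yang, F.\ and Zhang, Y. (2024). Asymptotics of sum of heavy-tailed risks with
copulas. arXiv:2411.09657.

\end{thebibliography}

\end{document}
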